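# Matrix Completion with Low Graph Displacement Rank: A Provable Exact Recovery Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. (2025) rate two similarity graphs by the norm of $X-\mathcal AX\mathcal B$, where $\mathcal A$ and $\mathcal B$ are resolvents of the graph Laplacians. We ask what can be recovered when this matrix has small *rank* instead of small norm. The matrix $X$ may then have full rank and contain isolated spikes. We prove that, on every pair of connected graphs, an $n\times n$ matrix whose displacement $X-\mathcal AX\mathcal B$ is $\mu$-incoherent of rank $r$ can be recovered exactly from $n\cdot\mathrm{poly}(\mu,r,\log n)$ random entries by a polynomial-time method. The spectral gaps and the condition number enter only through logarithms, and nothing is assumed about degrees or Laplacian eigenvectors. Local uniqueness already holds with $O(\mu rn\log n)$ entries. Under an additional incoherence condition, a single convex program succeeds with $\mu rn$ entries, up to logarithms.

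## 1. Introduction

Matrix completion recovers an $m\times n$ matrix from a random subset of its entries. For incoherent matrices of rank $r$, the optimal number of entries is now known to be of order $r(m+n)\log(m+n)$ (Hariri 2026). Such guarantees say nothing once the rank is comparable to the dimension.

Rows and columns often come with similarity graphs. Given their Laplacians $\widetilde L_W,\widetilde L_H$ and a parameter $\lambda>0$, Wang et al. (2025) form
$$\mathcal A=(I+\lambda\widetilde L_W)^{-1},\qquad \mathcal B=(I+\lambda\widetilde L_H)^{-1}.$$
They call the graphs $\psi$-smooth on $X$ when
$$\mathcal DX:=X-\mathcal AX\mathcal B$$
is small in spectral norm relative to $X$. A strict norm bound is an open condition, so it removes no degrees of freedom. Their exact recovery theorem accordingly still needs $X$ to have low rank.

The map $\mathcal D$ is a displacement operator in the sense of Kailath et al. (1979). This suggests measuring $\mathcal DX$ by its rank.

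> *Can $X_\star$ be completed exactly from a nearly linear number of entries if only $Z=\mathcal DX_\star$ is incoherent and of low rank?*

Up to an additive constant, such a matrix equals $\sum_{j\ge0}\mathcal A^jZ\mathcal B^j$: a low-rank source spread over both graphs. Equations of this form describe equilibria of opinions on interdependent topics (Parsegov et al. 2017). The model has $r(m+n-r)$ parameters. For any graphs, a matrix of rank $r$ has displacement rank at most $2r$.

There are three obstacles: (1) $X_\star$ can have full rank; (2) its low-rank approximations do not inherit the incoherence of $Z$; (3) $\mathcal D$ can have a condition number polynomial in the dimension. We answer the question affirmatively, with the following contributions.

1. **Exact recovery on all graphs.** We give a polynomial-time method with nearly linear sample complexity that assumes only standard incoherence of $Z$ (Theorem 3). The key fact is that the columns of $X_\star$ lie, to high accuracy, in a slightly enlarged span of any sufficiently large subset of them.

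2. **Local uniqueness at the classical rate.** On all connected graphs, $X_\star$ is locally determined at the sampling rate that is optimal for ordinary matrix completion (Theorem 4).

3. **A convex program with linear dependence on the rank.** If incoherence survives filtering by the inverses of the higher-order graph matrices of Wang et al., a multiscale nuclear norm recovers $X_\star$ (Theorem 5).

Section 2 describes the method, Section 3 states the guarantees, Section 4 gives two examples, and Section 5 concludes. All proofs are in the supplemental material.

### 1.1. Relevant Literature

#### 1.1.1. Low-Rank Matrix Completion

The nuclear norm analysis of Candès and Recht (2009) was sharpened by Gross (2011) and Chen (2015). Hariri (2026) reached the optimal rate $p\asymp\mu r\log(m+n)/(m\wedge n)$; see also Yan et al. (2026), and Cai et al. (2026) for nonconvex methods. In all these results, $r$ is the rank of $X_\star$ itself.

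Without incoherence, Kelner et al. (2023) complete a low-rank matrix on 99% of its rows and columns. To complete the rest, they assume that its singular subspaces are regular. Our Proposition 1 borrows their strategy of discarding heavy coordinates and validating on fresh samples. It needs a different filter, because in our subproblems most columns contain no observation.

#### 1.1.2. Graph Information and Displacement Structure

Koltchinskii and Rangel (2013), Rao et al. (2015) and Wang et al. (2025) combine graph smoothness with low rank of the target. Yang and Ma (2026) do the same with inexact features. Chen et al. (2019) complete matrices having low-rank Hankel structure in the Fourier domain, which is a different model.

Low displacement rank implies rapid decay of singular values (Penzl 2000, Beckermann and Townsend 2017). Combined with Kelner et al., this approximates most rows and columns of $X_\star$. It does not recover the remaining ones and does not give exactness. We know of no earlier exact completion theorem for low graph displacement rank.

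### 1.2. Notation

Both graphs are connected and have nonnegative weights. Thus $\mathcal A$ and $\mathcal B$ are symmetric, positive definite and stochastic. Let $1-\gamma$ be their largest eigenvalue other than $1$, and put
$$N=m+n,\qquad K=N/\gamma,$$
where $m,n\ge2$. For unweighted graphs, $\gamma\ge\lambda/(\lambda+N^2)$, so $\log K=O(\log N)$ for fixed $\lambda$. The map $\mathcal D$ is self-adjoint. Its kernel consists of the constant matrices, and its other eigenvalues lie in $[\gamma,1]$.

A rank-$r$ matrix $Z=U\Sigma V^T$ is *$\mu$-incoherent* if $\|U\|_{2,\infty}^2\le\mu r/m$ and $\|V\|_{2,\infty}^2\le\mu r/n$. Its tangent space is $\mathcal T$, and $\mathcal P_{\mathcal T^\perp}E=(I-UU^T)E(I-VV^T)$. We use the subgradient inequality
$$\|Z+E\|_*\ge\|Z\|_*+\langle UV^T,E\rangle+\|\mathcal P_{\mathcal T^\perp}E\|_* .\tag{1}$$
For a subspace $\mathcal E$, $\operatorname{dist}(X,\mathcal E)$ is the Frobenius distance from $X$ to the matrices with columns in $\mathcal E$. We write $\mathbb R^S$ for a coordinate subspace.

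Each entry belongs to $\Omega$ independently with probability $p\le1$. By auxiliary randomization, $\Omega$ supplies $t$ independent *batches* of rate $p/t$. The letter $C$ denotes sufficiently large universal constants. Singular value decompositions and convex programs count as polynomial-time operations.

## 2. Algorithm

Fix an accuracy $\xi\in(0,1)$, and set $\Lambda=\log(K/\xi)$ and $\alpha=1/(1024\mu r^2)$.

### 2.1. Graph Hull

Let $h=\lceil\log_2(1/\gamma)\rceil+1$. The bands
$$I_j=[1-2^{-j},\,1-2^{-j-1})\quad(0\le j<h),\qquad I_h=\{1\}$$
cover both spectra. Let $\Pi_j$ be the spectral projector of $\mathcal A$ for $I_j$, and let $d_0=\lceil\log_2(2/\xi)\rceil$.

**Definition 1 (Graph hull).** For a subspace $\mathcal E\subseteq\mathbb R^m$, put
$$\mathcal H_{\mathcal A}(\mathcal E)=\sum_{j\le h}\ \sum_{i<d_0}\Pi_j\mathcal A^i\mathcal E .$$
Define $\mathcal H_{\mathcal B}$ in the same way.

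The hull multiplies dimension by at most $\ell:=(h+1)d_0\le C\Lambda^2$. We set $k=r\ell+1$.

### 2.2. Partial Completion in a Known Subspace

The following procedure learns half of the rows of a matrix on most columns. It needs no incoherence.

**Proposition 1.** *Let $1\le s\le N$, $\delta\in[\xi,1]$ and $\epsilon\in(0,1)$. Let $\mathcal K\subseteq\mathbb R^n$ be a known subspace of dimension at most $d$. Suppose that $Y\in\mathbb R^{s\times n}$ satisfies $\|Y-M\|_F\le\delta$, where $M$ has rank at most $k$, rows in $\mathcal K$, and $\|M\|_F\le1$.*

*There is a polynomial-time procedure which samples $Y$ at any rate*
$$p'\ge\big((k+d/s)\Lambda/\epsilon\big)^C/n$$
*and, with probability at least $1-N^{-20}$, returns a set $R$ of at least $s/2$ rows and a matrix $\widehat M$ such that*
$$\|(\widehat M-Y)_{RJ}\|_F\le N^4\delta\quad\text{for some }J\text{ with }|J|\ge(1-\epsilon)n .$$
*The rank of $\widehat M$ is at most a number $k'\le(k\Lambda)^C$ that depends only on $k$ and $\Lambda$.*

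### 2.3. Initialization and Update Rule

When few columns remain unlearned, the hull confines the row space to a small known subspace. Few samples then suffice to learn half of the remaining rows. The method alternates these two roles. Put
$$t_0=2\lceil\log_2N\rceil+2,\qquad\delta_t=K^{9t}\xi,\qquad\delta_*=2K^3\delta_{t_0},\qquad A=K^{9t_0+9}.$$

**Algorithm 1.** *Input:* the observations, $\mathcal A,\mathcal B,r,\mu,\xi$.

1. Set $S_1=[m]$, $S_2=[n]$ and $X^{\rm row}=X^{\rm col}=0$. At all times, let
$$\mathcal K_1=\mathcal H_{\mathcal A}(\operatorname{col}X^{\rm row}+\mathbb R^{S_1}),\qquad\mathcal K_2=\mathcal H_{\mathcal B}(\operatorname{row}X^{\rm col}+\mathbb R^{S_2}),$$
with orthogonal projectors $P_1,P_2$.

2. For $t=0,1,\dots$, until $S_1$ and $S_2$ are empty, take a fresh batch.
   - If $|S_1|\ge|S_2|$, apply Proposition 1 to $(X_\star)_{S_1:}$ with $\mathcal K=\mathcal K_2$, $\delta=K^4\delta_t$ and $\epsilon=\alpha/t_0$. Copy the rows $R$ of $\widehat M$ into $X^{\rm row}$ and remove $R$ from $S_1$.
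   - Otherwise, do the same for the columns $S_2$, using $\mathcal K_1$ and $X^{\rm col}$.

3. Let $X_0$ minimize $\|\mathcal DX\|_*$ subject to $\mathcal P_\Omega(X-X_\star)=0$ and $\|X-P_1XP_2\|_F\le\delta_*$.

4. For $t\ge0$, let $\mathcal T_t$ be the tangent space at the best rank-$r$ approximation of $\mathcal DX_t$. Solve the least squares problem
$$X_{t+1}\in\arg\min\big\{\|\mathcal P_{\mathcal T_t^\perp}\mathcal DX\|_F:\ \mathcal P_\Omega(X-X_\star)=0\big\}.$$

If a subroutine fails, the algorithm returns zero.

## 3. Theoretical Analysis

The first two theorems allow a small model error:
$$\|X_\star\|_F\le1,\qquad\|\mathcal DX_\star-Z\|_F\le\xi,\qquad Z\text{ is }\mu\text{-incoherent of rank }r.\tag{2}$$

**Theorem 1 (Properties of the hull and the displacement).** *Under (2), the following statements and their transposes hold.*

*(a) $X_\star$ is within Frobenius distance $3\xi/\gamma$ of a matrix of rank at most $k$.*

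*(b) For every subspace $\mathcal E$ and every set $J$ of at least $(1-\alpha)n$ columns,*
$$\operatorname{dist}\big(X_\star,\mathcal H_{\mathcal A}(\mathcal E)\big)\le\frac{29}{\gamma}\Big(\operatorname{dist}\big((X_\star)_{:J},\mathcal E\big)+\xi\Big).$$

*(c) If $\Delta$ is supported on $S\times T$ with $|S|\le\alpha m$ and $|T|\le\alpha n$, then*
$$\|Z+\mathcal D\Delta\|_*\ge\|Z\|_*+\tfrac\gamma2\|\Delta\|_F.$$

Part (b) drives step 2 of the algorithm. Part (c) lets step 3 fill in the block that step 2 may miss.

**Theorem 2 (Initialization).** *Suppose that (2) holds with $\xi\le1/A$, and that $p\ge(\mu r\Lambda)^C/(m\wedge n)$. Then $\|X_0-X_\star\|_F\le A\xi$ with probability at least $1-N^{-10}$.*

Since $\log A=O(\log^2K)$, we can afford a value of $\xi$ far below $1/A$. This leads to the main result.

**Theorem 3 (Exact recovery on all connected graphs).** *Let $Z=\mathcal DX_\star$ be $\mu$-incoherent of rank $r$, with $\|X_\star\|_F\le1/2$ and $\sigma_r(Z)\ge1/\kappa$. Suppose that*
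$$p\ge\frac{\big(\mu r\log(N\kappa/\gamma)\big)^C}{m\wedge n}.$$
*Run Algorithm 1 with $\xi=\varsigma^2/(4\kappa)$, where $\varsigma=1/(20AN)$. With probability at least $1-5N^{-10}$,*
$$\|X_t-X_\star\|_F\le2^{-2^t}\qquad\text{for all }t\ge0 .$$

The exponent $C$ is large. The next two theorems obtain linear dependence on $\mu r$.

**Theorem 4 (Local uniqueness).** *Let $\mathcal DX_\star$ be $\mu$-incoherent of rank $r$. With probability at least*
$$1-mn\exp\!\big(-p(m\wedge n)/(4\mu r)\big),$$
*$X_\star$ is an isolated point of $\{X:\operatorname{rank}\mathcal DX\le r,\ \mathcal P_\Omega(X-X_\star)=0\}$.*

The higher-order graph matrices of Wang et al. are $L_W=(1+\beta)I-\beta\mathcal A$ and $L_H=(1+\beta)I-\beta\mathcal B$. For $\beta=2^j-1$ with $0\le j<h$, put
$$\mathcal D_\beta X=(1+2\beta)\,L_W^{-1}(\mathcal DX)L_H^{-1}.$$
Let $\mathcal D_\infty X$ be the constant matrix with the same mean as $X$. Sums over $\beta$ include $\beta=\infty$.

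**Theorem 5 (Convex recovery).** *Suppose that $\mathcal D_\beta X_\star$ is $\mu$-incoherent of rank $r$ for each of these $h$ finite values of $\beta$. If $p\ge\mu r(\log K)^C/(m\wedge n)$, then with probability at least $1-N^{-10}$, $X_\star$ is the unique solution of*
$$\min_X\ \sum_\beta\|\mathcal D_\beta X\|_*\qquad\text{subject to}\quad\mathcal P_\Omega(X-X_\star)=0 .$$

**Remark 1.** Compared with the parameter count $r(m+n-r)$, Theorem 3 is optimal up to logarithms for bounded $\mu$ and $r$. Theorem 5 is optimal up to logarithms for bounded $\mu$ and every $r$. Theorem 4 does not involve the graphs' spectral gaps at all.

## 4. Examples

In both examples, $m=n$, $\lambda=1$ and $Z=uv^T$.

**High rank.** Let both graphs be paths. The eigenvalues $a_i$ of $\mathcal A$ are distinct, and its eigenvectors have entries at most $\sqrt{2/n}$ in modulus. Give $u$ and $v$ independent random signs as coordinates on the nonconstant eigenvectors, and zero on the constant one.

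On the nonconstant eigenvectors, $X_\star$ is the Cauchy matrix $[1/(1-a_ia_j)]$ up to row and column signs. Its rank is therefore at least $n-1$. By Hoeffding's inequality, Theorem 5 applies with $\mu=O(\log n)$ with high probability. Hence $n\,\mathrm{polylog}\,n$ entries determine $X_\star$.

**An unobserved spike.** Let both graphs be a clique with one pendant vertex, labelled $1$. Let $u,v$ be sign vectors that sum to zero. The Laplacian has eigenvalues $0,1,n-1,n$, and the unit eigenvector for $1$ is $e_1+O(1/n)$ entrywise. Summing the series for $X_\star$ gives
$$X_\star=uv^T+\tfrac13u_1v_1\,e_1e_1^T+O(1/n)\quad\text{entrywise}.$$
The spike is observed only with probability $p$. Theorem 3 recovers it from the graphs and the other entries.

## 5. Conclusions

Low rank of $X-\mathcal AX\mathcal B$ is enough for exact completion from nearly linearly many entries, on every pair of connected graphs. The results are theoretical: the logarithmic exponents are large, and the noise amplification $A$ is quasi-polynomial. We do not know whether an efficient method attains the rate of Theorem 4 on all graphs.

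---

# Supplemental Material

Three technical lemmas are stated where they are needed and proved at the end.

We use the matrix Bernstein inequality (Tropp 2012) in the following form. Let $X_i$ be independent centered matrices with dimensions at most $N^3$ and norms at most $b$. Suppose that $\sum\mathbb EX_iX_i^T$ and $\sum\mathbb EX_i^TX_i$ have norms at most $v$. Then, with probability at least $1-N^{-30}$,
$$\Big\|\sum X_i\Big\|_{\rm op}\le C\big(\sqrt{v\log N}+b\log N\big).$$

## A. Proof of Proposition 1

Set
$$c=\frac1{600k\Lambda},\qquad\eta=c^2,\qquad t_*=\frac{5\Lambda}c,\qquad k'=\frac{9t_*}{\eta^2},\qquad\theta^2=\frac{20t_*k'}{\epsilon n}.$$
We use batches of rate $q=p'/(2t_*+1)$. The hypothesis on $p'$, together with $p'\le1$, gives
$$q\ge C\theta^2k'(1+d/s)\eta^{-2}\log N,\qquad t_*\le N,\qquad 1/N\le\eta\wedge(\theta/2).\tag{3}$$

**1. The procedure.** We maintain a column set $J$, a subspace $\mathcal V$ of $\mathcal K_J=\{v_J:v\in\mathcal K\}$, an $s\times|J|$ matrix $\widehat M$ with rows in $\mathcal V$, and a radius $\rho$. Initially $J=[n]$, $\mathcal V=0$, $\widehat M=0$ and $\rho=2$.

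While $\rho\ge N\delta$, perform the following round. Here $P$ and $Q$ are the orthogonal projectors onto $\mathcal K_J$ and $\mathcal V$.

(i) Let $T_1=\{j:P_{jj}>d\theta^2\text{ or }Q_{jj}>\theta^2/8\}$. Define $F$ by clipping $(Y_{:J}-\widehat M)/\rho$ entrywise to $[-\theta,\theta]$ and zeroing the columns in $T_1$.

(ii) Form the unbiased estimate of each $\|F_{i:}\|_2^2$ from a fresh batch. Zero the rows of $F$ whose estimate exceeds $6$.

(iii) Put $f_j=\|F_{:j}\|_2^2/(s\theta^2)\in[0,1]$. From another batch $\Omega'$, compute
$$\widehat F=q^{-1}\mathcal P_{\Omega'}(F)P,\qquad\widehat f_j=\|\mathcal P_{\Omega'}(F)_{:j}\|_2^2/(qs\theta^2).$$

(iv) Find $g\in[0,1]^J$ with $\sum g_j\le9/\theta^2$ and $P\operatorname{diag}(g-\widehat f)P\succeq-\eta I$. Put $T=T_1\cup\{j:g_j>\eta\}$.

(v) Add to $\mathcal V$ the right singular vectors of $\widehat F$ whose singular values exceed $2\eta\sqrt s$. Let $Q_+$ be the new projector, and add $\frac\rho2\widehat FQ_+$ to $\widehat M$.

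(vi) Delete the columns $T$ from $J$, $\mathcal V$ and $\widehat M$. Divide $\rho^2$ by $1+c$.

There are at most $t_*$ rounds.

**2. Concentration.** The summands in (ii) are at most $\theta^2/q$. By (3) and Chernoff's bound, with high probability every row of norm at most $2$ survives, and every surviving row has norm at most $3$.

Given this, the summands of $\widehat F-FP$ have norm at most $\theta^2\sqrt d/q$, and the variance parameter is at most $(9d+s)\theta^2/q$. For $P\operatorname{diag}(\widehat f-f)P$, both parameters are at most $d\theta^2/(sq)$. Bernstein's inequality and (3) give
$$\|\widehat F-FP\|_{\rm op}\le\eta\sqrt{s/k'},\qquad\|P\operatorname{diag}(\widehat f-f)P\|_{\rm op}\le\eta .\tag{4}$$
These events hold in all rounds with probability at least $1-N^{-25}$. Assume that they do.

Then $g=f$ is feasible in (iv). Since $\|F\|_F^2\le9s$, each round adds at most $9/\eta^2$ directions, so $\dim\mathcal V\le k'$ throughout. The total number of deleted columns is at most $t_*(1+8k'+9/\eta)/\theta^2\le\epsilon n/2$.

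**3. The residual shows up in $F$ or in the deleted columns.** Fix a round. Let $D$ consist of the rows of $(M_{:J}-\widehat M)/\rho$ that have norm at most $1$, and let $F_0$ be the same rows of $F$. These rows survive (ii), because $\delta/\rho\le1/N$. Put
$$x=\|D\|_F^2/s\le1,\qquad y=(\|F_0\|_F^2+\|D_{:T}\|_F^2)/s,\qquad y'=y+3\eta .$$
We claim that
$$y'\ge x^2/(8k).\tag{5}$$

The rows of $D$ lie in the orthogonal sum of $\mathcal V$ and a space of dimension at most $k$. Hence $D_{ij}^2\le Q_{jj}+l_j$ for some $l_j\ge0$ with $\sum l_j\le k$.

Call an entry of $D$ *large* if $|(F_0)_{ij}|=\theta$. Such an entry has $|D_{ij}|\ge\theta/2$ and $j\notin T_1$. Thus $Q_{jj}\le D_{ij}^2/2$, and so $D_{ij}^2\le2l_j$. Column $j$ contains at most $sf_j$ large entries, so their squares sum to some $b_j\le2sf_jl_j$.

By (4) and (iv), every $v\in\mathcal K_J$ satisfies $\sum f_jv_j^2\le\|v_T\|_2^2+3\eta\|v\|_2^2$. Applying this to the rows of $D$ gives $\sum f_jb_j\le sy'$. By Cauchy–Schwarz,
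$$\sum b_j\le\sum\sqrt{2sl_j}\sqrt{f_jb_j}\le s\sqrt{2ky'} .$$
Every other entry of $D$ lies in a column of $T_1$ or was not clipped. The squares of these entries sum to at most $\|D_{:T}\|_F^2+2\|F_0\|_F^2+2\eta^2\le2sy'$. Therefore $x\le2y'+\sqrt{2ky'}$, which implies (5).

**4. Progress.** Put $G=\frac12F_0Q_+$. Using $\|a-b\|^2\ge\frac12\|a\|^2-\|b\|^2$ on the deleted columns,
$$\|(D-G)_{:J\setminus T}\|_F^2\le\|D\|_F^2-\langle D,F_0Q_+\rangle+\tfrac12\|F_0\|_F^2-\tfrac12\|D_{:T}\|_F^2 .$$
Since $D=DP$,
$$\langle D,F_0Q_+\rangle=\langle D,F_0\rangle-\langle D(I-Q_+),F_0P(I-Q_+)\rangle .$$
The first term is at least $\|F_0\|_F^2-2\eta s$, because $u\cdot\operatorname{clip}(u)\ge\operatorname{clip}(u)^2$ and $\delta/\rho\le\eta$. The second is at most $3\eta s\sqrt k$ in modulus, because $D(I-Q_+)$ has rank at most $k$ and $\|FP(I-Q_+)\|_{\rm op}\le3\eta\sqrt s$.

By (4), the actual normalized update differs from $G$ by at most $\eta\sqrt s$ in Frobenius norm. As $\|D-G\|_F\le2\sqrt s$, this adds at most $5\eta s$ to the squared residual. With (5), these rows have squared residual $s\rho^2x_+$ after the update and the deletion, where
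$$x_+\le x-y/2+10\eta\sqrt k\le x-x^2/(16k)+12\eta\sqrt k .$$

Consider the potential
$$\Psi=\frac1s\sum_i\min\big\{1,\ \|(M_{:J}-\widehat M)_{i:}\|_2^2/\rho^2\big\}.$$
Rows outside $D$ already contribute their maximum. One round therefore increases $\Psi$ by at most
$$(1+c)x_+-x\le cx-x^2/(16k)+24\eta\sqrt k\le28kc^2 .$$
Initially $\Psi\le1/4$, and $28kc^2t_*<1/4$. At termination, at least half of the rows of $M_{:J}-\widehat M$ thus have norm at most $N\delta$.

**5. Validation.** Call $(i,j)$, with $j\in J$, a *violation* if $|Y_{ij}-\widehat M_{ij}|>2N\delta$. Let $R$ be the set of rows with no violation in a final batch. Then $|R|\ge s/2$. With probability at least $1-N^{-29}$, each row in $R$ has at most $30q^{-1}\log N$ violations.

The matrix $(M_{:J}-\widehat M)_{R:}$ has rank at most $k+k'$. Choose a maximum-volume basis among its rows. By Cramer's rule, every row is a combination of the basis with coefficients in $[-1,1]$; this is a barycentric spanner (Awerbuch and Kleinberg 2008).

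Remove from $J$ the columns in which a basis row has a violation. By (3), there are at most $\epsilon n/2$ of them. On the remaining columns, all entries of this matrix are at most $3N^2\delta$ in modulus. Hence $\|(\widehat M-Y)_{RJ}\|_F\le N^4\delta$. Return $R$ and $\widehat M$, padded with zero columns. ∎

## B. Proof of Theorem 1

The main tool is classical harmonic replacement, used here with a complex parameter. Transposes involve no conjugation.

**Lemma 1.** *Let $\mathcal M$ be an $n\times n$ symmetric, positive semidefinite, stochastic matrix with spectral gap at least $\gamma$. Let $T\subsetneq[n]$, $J=[n]\setminus T$ and $|z|\le1$. Then*
$$\|(I-z\mathcal M_{TT})^{-1}\|_{\rm op}\le\frac1{\gamma(1-|T|/n)}.$$
*For a matrix $V$ with $n$ rows, let $V_z$ equal $V$ on the rows $J$ and $(I-z\mathcal M_{TT})^{-1}z\mathcal M_{TJ}V_{J:}$ on the rows $T$. Then $\|V_z\|_{2,\infty}\le\|V\|_{2,\infty}$, and $V_z^T(I-z\mathcal M)w=0$ for every $w$ supported on $T$.*

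Take $\mathcal M=\mathcal B$, let $V$ be the right singular factor of $Z$, and let $|T|\le\alpha n$. The lemma gives
$$\|V_z-V\|_F\le2\sqrt{\alpha\mu r}=\frac1{16\sqrt r}.\tag{6}$$
Let $x_i$ be an orthonormal eigenbasis of $\mathcal A$, with eigenvalues $a_i$. For every $X$,
$$(\mathcal DX)^Tx_i=(I-a_i\mathcal B)X^Tx_i .\tag{7}$$

Let $\Gamma(z)$ be a real rational matrix function with $\|\Gamma(z)\|_{\rm op}\le b$ on the closed unit disc. Put $\Gamma[Y]=\sum_ix_ix_i^TY\,\Gamma(a_i)^T$. Then
$$\|\Gamma[Y]\|_F\le b\|Y\|_F,\qquad\operatorname{dist}\big(\Gamma[Y],\mathcal H_{\mathcal A}(\operatorname{col}Y)\big)\le b\xi\|Y\|_F.\tag{8}$$
The first bound follows from orthogonality of the $x_i$.

For the second, replace $\Gamma$ on $I_j$, $j<h$, by its Taylor polynomial of degree $d_0-1$ at $1-2^{-j}$. The disc of radius $2^{-j}$ about this point lies in the unit disc, and $I_j$ lies within half that radius. Cauchy's estimates bound the error by $b2^{1-d_0}\le b\xi$. On $I_h$, use $\Gamma(1)$. The resulting matrix has its columns in the hull.

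**(a)** Let $P_0=I-\mathbf 1\mathbf 1^T/n$ and $\Gamma(z)=(I-z\mathcal BP_0)^{-1}P_0$, so that $b=1/\gamma$. By (7), $X_\star P_0=\Gamma[\mathcal DX_\star]$. By (8) and $\|Z\|_F\le2$, this matrix is within $3\xi/\gamma$ of one with rank at most $r\ell$. The remainder $X_\star(I-P_0)$ has rank at most one.

**(b)** Let $T=[n]\setminus J$, and suppose that $(I-z\mathcal B)w=Vc+e$. By (6), $\|V_z\|_{\rm op}\le2$ and $\|(V_z^TV)^{-1}\|_{\rm op}\le2$. By Lemma 1,
$$\widehat c=(V_z^TV)^{-1}V_z^T(I-z\mathcal B)w$$
is a linear function of $w_J$ alone. This function has norm at most $8$, and $\|\widehat c-c\|_2\le4\|e\|_2$. Moreover,
$$w_T=(I-z\mathcal B_{TT})^{-1}\big(z\mathcal B_{TJ}w_J+V_{T:}c+e_T\big).$$
Replace $(c,e)$ by $(\widehat c,0)$ in this formula and keep $w_J$. This defines a real rational map $\Gamma(z):\mathbb C^J\to\mathbb C^n$ with
$$\|\Gamma(z)\|_{\rm op}\le19/\gamma,\qquad\|w-\Gamma(z)w_J\|_2\le10\|e\|_2/\gamma .$$

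Apply this with $z=a_i$, $w=X_\star^Tx_i$ and $e=(\mathcal DX_\star-Z)^Tx_i$. By (7),
$$\big\|X_\star-\Gamma[(X_\star)_{:J}]\big\|_F\le10\xi/\gamma.$$
Now replace $(X_\star)_{:J}$ by its columnwise projection onto $\mathcal E$, which has norm at most $1$, and use both parts of (8).

**(c)** Let $E=\mathcal D\Delta$. Each $\Delta^Tx_i$ is supported on $T$, so (7) and Lemma 1 give $V_{a_i}^TE^Tx_i=0$. By (6), $\|EV\|_F\le\|E\|_F/(16\sqrt r)$. The same bound holds for $U^TE$, so $\|\mathcal P_{\mathcal T}E\|_F\le\|E\|_F/(8\sqrt r)$.

Inequality (1) now gives $\|Z+E\|_*\ge\|Z\|_*+\frac34\|E\|_F$. Finally, $\|E\|_F\ge\gamma\sqrt{1-\alpha^2}\,\|\Delta\|_F$, because $\Delta$ occupies at most an $\alpha^2$ fraction of the entries. ∎

## C. Proof of Theorem 2

Split the sample into $t_0+1$ batches and reserve one for the analysis of step 3. Each stage of step 2 at least halves $S_1$ or $S_2$, so there are at most $t_0$ stages.

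We show by induction that, after $t$ stages, $\operatorname{rank}X^{\rm row}\le tk'$ and
$$\|(X^{\rm row}-X_\star)_{S_1^cJ}\|_F\le\delta_t\quad\text{for some }J\text{ with }|J|\ge(1-t\alpha/t_0)n,$$
together with the transposed statement for $X^{\rm col}$. This is trivial for $t=0$.

If it holds at stage $t$, then $(X_\star)_{:J}$ is within $\delta_t$ of a matrix with columns in $\operatorname{col}X^{\rm row}+\mathbb R^{S_1}$. Theorem 1(b) and its transpose give
$$\|X_\star-P_1X_\star\|_F\vee\|X_\star-X_\star P_2\|_F\le58\delta_t/\gamma\le K^3\delta_t.\tag{9}$$

Suppose that $s=|S_1|\ge|S_2|$; the other case is symmetric. Let $X^{(k)}$ be the best rank-$k$ approximation of $X_\star$, and put $M=X^{(k)}_{S_1:}P_2$. Then $\|M\|_F\le1$. By Theorem 1(a) and (9), $M$ is within $K^4\delta_t$ of $(X_\star)_{S_1:}$. Also,
$$\dim\mathcal K_2\le\ell(t_0k'+|S_2|)\le\ell(t_0k'+1)s .$$
Proposition 1 therefore applies, conditionally on the earlier batches, at rate $(\mu r\Lambda)^C/n$. Intersecting the old and new column sets completes the induction, since $\delta_t+N^4K^4\delta_t\le\delta_{t+1}$.

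At termination, both subspaces have dimension at most $\ell t_0k'$. By (9), $X_\star$ is feasible in step 3.

**Lemma 2.** *Let $\mathcal K\subseteq\mathbb R^n$ have dimension at most $d$, where $d\ge1$, and let $0<q\le1$. There is a set $T$ with $|T|\le Cd^2q^{-1}\log N$ such that a Bernoulli$(q)$ set $O\subseteq[n]$ satisfies, with probability at least $1-N^{-30}$,*
$$\max_{j\notin T}|v_j|\le n\max_{j\in O}|v_j|\qquad\text{for all }v\in\mathcal K.$$

The matrix $\Delta=P_1(X_0-X_\star)P_2$ is within $2\delta_*$ of $X_0-X_\star$. Hence $|\Delta_{ij}|\le2\delta_*$ on $\Omega$. Apply Lemma 2 to every row and every column of the reserved batch. We obtain sets $S,T$ with $|S|\le\alpha m$ and $|T|\le\alpha n$ such that $|\Delta_{ij}|\le2N\delta_*$ outside $S\times T$.

Thus $X_0-X_\star=\Delta_0+\Delta_1$, where $\Delta_0$ is supported on $S\times T$ and $\|\Delta_1\|_F\le3N^2\delta_*$. Optimality of $X_0$ and Theorem 1(c) give
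$$\|Z\|_*+N\xi\ \ge\ \|\mathcal DX_0\|_*\ \ge\ \|Z\|_*+\tfrac\gamma2\|\Delta_0\|_F-N\xi-N\|\Delta_1\|_F .$$
Consequently $\|X_0-X_\star\|_F\le K^5\delta_*\le A\xi$. The failure probabilities sum to less than $N^{-10}$. ∎

## D. Proof of Theorem 3

**Lemma 3.** *Let $Z$ have rank $r$ and $\sigma_r(Z)\ge1/\kappa$, and let $e=\|E\|_F\le1/(4\kappa)$. Let $Z'$ be the best rank-$r$ approximation of $Z+E$, with tangent space $\mathcal T'$. The left singular projectors of $Z$ and $Z'$ differ by at most $2\kappa e$ in spectral norm, and so do the right ones. Moreover,*
$$\|\mathcal P_{\mathcal T'^\perp}-\mathcal P_{\mathcal T^\perp}\|\le4\kappa e,\qquad\|\mathcal P_{\mathcal T'^\perp}Z\|_F\le4\kappa e^2,$$
$$\Big|\,\|Z+E-Z'\|_F-\|\mathcal P_{\mathcal T^\perp}E\|_F\Big|\le8\kappa e^2 .$$

**1. Quantitative injectivity.** Put $\mathcal L=\mathcal P_{\mathcal T^\perp}\mathcal D$. We claim that, with probability at least $1-4N^{-10}$,
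$$\|\mathcal L\Delta\|_F\ge\varsigma\|\Delta\|_F\quad\text{whenever }\mathcal P_\Omega\Delta=0.\tag{10}$$
We show that otherwise Theorem 2 would fail for a random perturbation of $X_\star$.

Let $\nu=\varsigma/(8\kappa N)$. Independently of $\Omega$, draw a Gaussian matrix $G$ with density proportional to $e^{-\chi/2}$, where
$$\chi=\nu^{-2}\big(\|G\|_F^2+\varsigma^{-2}\|\mathcal LG\|_F^2\big).$$
Then $\chi$ is chi-squared with $mn\le N^2/4$ degrees of freedom. Since $p\le1$ forces $N$ to be large, $\chi\le N^2$ with probability at least $1-N^{-10}$.

On that event, $\|G\|_F\le N\nu$ and $\|X_\star+G\|_F\le1$. By Lemma 3, $\mathcal D(X_\star+G)$ is within $N\nu\varsigma+8\kappa N^2\nu^2=\xi$ of a rank-$r$ matrix. That matrix is $4\mu$-incoherent, because $2\kappa N\nu\le N^{-1/2}$. By Theorem 2 with parameter $4\mu$, steps 1–3 recover $X_\star+G$ to within $A\xi=\nu/10$, with overall probability at least $1-2N^{-10}$.

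Now suppose that (10) fails for $\Omega$, as witnessed by a matrix $\Delta$ of unit norm. Condition on $\Omega$, on the algorithm's randomness, and on the component of $G$ orthogonal to $\Delta$. These determine the output, since $\Delta$ vanishes on $\Omega$. However, $\langle G,\Delta\rangle$ remains Gaussian with variance
$$\nu^2/\big(1+\varsigma^{-2}\|\mathcal L\Delta\|_F^2\big)\ge\nu^2/2.$$
The error therefore exceeds $\nu/10$ with conditional probability at least $1/2$. This proves (10).

**2. Convergence.** Let $e_t=\|X_t-X_\star\|_F$, and suppose that $e_t\le\varsigma/(32\kappa)$. Since $X_\star$ is feasible in step 4, Lemma 3 and (10) give
$$(\varsigma-4\kappa e_t)\,e_{t+1}\le\|\mathcal P_{\mathcal T_t^\perp}\mathcal D(X_{t+1}-X_\star)\|_F\le2\|\mathcal P_{\mathcal T_t^\perp}Z\|_F\le8\kappa e_t^2 .$$
Thus $u_t=16\kappa e_t/\varsigma$ satisfies $u_{t+1}\le u_t^2$ whenever $u_t\le1/2$. Theorem 2 gives $e_0\le\nu/10$, so $u_0\le1/2$. Hence $e_t\le u_t\le2^{-2^t}$. ∎

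## E. Proof of Theorem 4

Regard matrices as vectors in $\mathbb R^{mn}$, so that $\mathcal D=I-\mathcal A\otimes\mathcal B$. Let the columns of $\Phi$ be an orthonormal basis of $\mathcal T$. The rows of $\Phi$ have squared norm at most $\omega=2\mu r/(m\wedge n)$.

Let $\mathcal N$ be a $j$-dimensional subspace of $\{\Delta:\mathcal D\Delta\in\mathcal T\}$, and let $B$ be the union of the supports of its elements. We claim that
$$j\le2\omega|B|.\tag{11}$$
If $B$ contains every entry, then $j\le\dim\mathcal T+1\le2\omega mn$.

Otherwise, $\mathcal D$ is injective on $\mathcal N$. Let $\Phi_1$ be given by Lemma 1 with $\mathcal M=\mathcal A\otimes\mathcal B$, $T=B$ and $z=1$. If $\Delta\in\mathcal N$ and $\mathcal D\Delta=\Phi c$, then $\Phi_1^T\Phi c=0$. So $(\Phi-\Phi_1)^T\Phi$ acts as the identity on a $j$-dimensional space, and its nuclear norm is at least $j$. It is also a sum of $|B|$ rank-one matrices, each of norm at most $2\omega$. This proves (11).

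We finish with the sampling argument for matroids (Karger 1998). Reveal the entries at independent exponential times of rate one, up to time $-\log(1-p)\ge p$. Consider the space of $\Delta$ that satisfy $\mathcal D\Delta\in\mathcal T$ and vanish on the revealed entries. By (11), its dimension $j$ drops by one at rate at least $j/(2\omega)$. Its expected final dimension is therefore at most $mn\,e^{-p/(2\omega)}$.

If this dimension is zero, then $\mathcal P_{\mathcal T^\perp}\mathcal D$ is injective on the matrices vanishing on $\Omega$. By Lemma 3, any nearby completion $X_\star+\Delta$ of displacement rank at most $r$ has $\|\mathcal P_{\mathcal T^\perp}\mathcal D\Delta\|_F=O(\|\Delta\|_F^2)$. For small $\Delta$, this forces $\Delta=0$. ∎

## F. Proof of Theorem 5

Say that a linear map has *size* at most $w$ if it can be written as $X\mapsto\sum_ic_iP_iXQ_i$ with $\sum|c_i|\le w$, where every $P_i$ and $Q_i$ has absolute row and column sums at most $1$. Size is subadditive and submultiplicative. Such a map multiplies each of the following by at most $w$: the spectral norm, the Frobenius norm, the entrywise $\ell_1$ and $\ell_\infty$ norms, and the largest row and column norms.

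**1. A partition of the identity.** We use the telescoping identity behind the alternating direction implicit iteration; compare Penzl (2000). For finite $\beta$, let
$$\phi_\beta(z)=\frac{(1+\beta)z-\beta}{1+\beta-\beta z}.$$
Direct calculation gives $\mathcal D_\beta X=X-\phi_\beta(\mathcal A)X\phi_\beta(\mathcal B)$. Each $\phi_\beta$ is a Blaschke factor with $\phi_\beta(1)=1$, and $|\phi_\beta|\le1/2$ on $I_j$ when $\beta=2^j-1$.

List each finite $\beta$ exactly $u=\lceil\log_2(4N)\rceil$ times, as $\beta_1,\dots,\beta_{hu}$. Put $b_i=\phi_{\beta_1}\cdots\phi_{\beta_i}$ and $\mathcal C_iX=b_i(\mathcal A)Xb_i(\mathcal B)$, with $b_0=1$. Then
$$\sum_i\mathcal C_{i-1}\mathcal D_{\beta_i}+\mathcal D_\infty=I-\mathcal R,\qquad\mathcal R=\mathcal C_{hu}-\mathcal D_\infty .$$
The matrices $b_{hu}(\mathcal A)$ and $b_{hu}(\mathcal B)$ are within $2^{-u}$ of the averaging matrices in spectral norm. Hence $\mathcal R$ has size at most $2N2^{-u}\le1/2$.

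Hardy's inequality states that $\sum_{j\ge0}|\widehat f(j)|/(j+1)\le\pi\|f\|_{H^1}$ (Duren 1970, Chapter 3). The derivative of a Blaschke product of degree $i$ has $H^1$ norm $i$. So the Taylor coefficients of $b_i$ have absolute sum at most $1+\pi i$, and $\mathcal C_i$ has size at most $(1+\pi hu)^2$.

Multiply by $(I-\mathcal R)^{-1}$ and group terms. We obtain self-adjoint maps $\mathcal G_\beta$, commuting with the $\mathcal D_\beta$, such that
$$\sum_\beta\mathcal G_\beta\mathcal D_\beta=I.\tag{12}$$
All the maps $\mathcal G_\beta$ and $\mathcal D_\beta$ have size at most $w=C\log^5K$.

**2. Concentration.** We now adapt the golfing scheme of Gross (2011), with the norms of Chen (2015). Let $U_\beta,V_\beta,\mathcal T_\beta$ belong to $\mathcal D_\beta X_\star$. If that matrix is zero, take $U_\beta V_\beta^T=0$ and $\mathcal T_\beta=0$. Put $\varrho_1=\mu r/m$, $\varrho_2=\mu r/n$, $\varrho=\varrho_1\vee\varrho_2$, and
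$$\|H\|_\mu=\max\Big\{\frac{\|H\|_{2,\infty}}{\sqrt{\varrho_1}},\ \frac{\|H^T\|_{2,\infty}}{\sqrt{\varrho_2}},\ \frac{\|H\|_\infty}{\sqrt{\varrho_1\varrho_2}}\Big\}.$$
Use $t_1=\lceil C\log N\rceil$ batches $\Omega_t$ of rate $q=p/t_1$, and write $\mathcal Q_t=q^{-1}\mathcal P_{\Omega_t}-I$. Let $\epsilon=C\sqrt{\varrho\log N/q}$. The hypothesis on $p$ ensures that $(h+1)w^2\epsilon\le1/6$, $(h+1)w^2\le N$ and $q\ge1/N$.

Fix $H$ with $\|H\|_\mu\le1$, and let $G=\mathcal G_\beta\mathcal Q_tH$. Bernstein's inequality gives $\|\mathcal Q_tH\|_{\rm op}\le\epsilon$, and therefore $\|G\|_{\rm op}\le w\epsilon$.

In the vector $e_i^TGV_\beta$, the centered sampling variable of entry $(a,b)$ has a coefficient of norm at most $\pi_a|H_{ab}|\sqrt{\varrho_2}$, for some $\pi_a\ge0$ with $\sum\pi_a\le w$. The variance parameter is thus at most $w^2\varrho_1\varrho_2/q$, and each summand has norm at most $w\sqrt{\varrho_1}\varrho_2/q$. Bernstein's inequality and symmetry give
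$$\|GV_\beta\|_{2,\infty}\le w\epsilon\sqrt{\varrho_1},\qquad\|G^TU_\beta\|_{2,\infty}\le w\epsilon\sqrt{\varrho_2}.$$
Expanding $\mathcal P_{\mathcal T_\beta}G$ into its three terms yields
$$\|\mathcal P_{\mathcal T_\beta}G\|_\mu\le3w\epsilon.\tag{13}$$

**3. The certificate.** Define
$$W_\beta^0=U_\beta V_\beta^T,\qquad H^t=\sum_\beta\mathcal D_\beta W_\beta^t,\qquad W_\beta^{t+1}=-\mathcal P_{\mathcal T_\beta}\mathcal G_\beta\mathcal Q_tH^t,$$
$$Y_\beta=\sum_{t<t_1}\big(W_\beta^t+\mathcal G_\beta\mathcal Q_tH^t\big).$$
By (12), $\sum_\beta\mathcal D_\beta Y_\beta=\sum_tq^{-1}\mathcal P_{\Omega_t}H^t$ is supported on $\Omega$. Since $H^t$ is independent of $\Omega_t$, (13) gives $\|W_\beta^t\|_\mu\le2^{-t}$ by induction. Consequently
$$\mathcal P_{\mathcal T_\beta}Y_\beta=U_\beta V_\beta^T-W_\beta^{t_1},\qquad\|\mathcal P_{\mathcal T_\beta^\perp}Y_\beta\|_{\rm op}\le1/3 .$$

**4. Uniqueness.** Write $\mathbf D X=(\mathcal D_\beta X)_\beta$ and $\mathbf GX=(\mathcal G_\beta X)_\beta$, and let $\mathbf P$ project onto $\bigoplus_\beta\mathcal T_\beta$. Both $\mathbf D$ and $\mathbf G$ have squared norm at most $(h+1)w^2$. By the entrywise $\ell_1$ bound, $\mathbf{PD}$ and $\mathbf{PG}$ send each matrix unit to a vector of squared norm at most $2(h+1)w^2\varrho$. Bernstein's inequality gives
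$$\|\mathbf{PD}\mathcal Q_0\mathbf G^*\mathbf P\|\le(h+1)w^2\epsilon\le1/6.$$

If $\mathcal P_\Omega\Delta=0$, then $\Delta=-\mathcal Q_0\mathbf G^*\mathbf D\Delta$ by (12). Applying $\mathbf{PD}$ gives $\|\mathbf{PD}\Delta\|\le N^3\|\mathbf P^\perp\mathbf D\Delta\|$. Also, $\sum_\beta\langle Y_\beta,\mathcal D_\beta\Delta\rangle=0$. By (1), the objective at $X_\star+\Delta$ exceeds its value at $X_\star$ by at least
$$\tfrac23\|\mathbf P^\perp\mathbf D\Delta\|-N2^{-t_1}\|\mathbf{PD}\Delta\|\ \ge\ \tfrac12\|\mathbf P^\perp\mathbf D\Delta\| .$$
The right side vanishes only if $\mathbf D\Delta=0$, and then $\Delta=0$ by (12). A union bound over the applications of Bernstein's inequality completes the proof. ∎

## Proofs of Technical Lemmas

**Proof of Lemma 1.** A unit vector $x$ supported on $T$ has squared projection at most $|T|/n$ on the constants. Hence $0\le x^T\mathcal Mx\le1-\gamma(1-|T|/n)$, which gives the bound on the inverse.

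The matrix $\sum_{j\ge0}z^{j+1}\mathcal M_{TT}^j\mathcal M_{TJ}$ is entrywise dominated in modulus by its value at $z=1$. That value has row sums one, because $\mathcal M_{TJ}\mathbf 1=(I-\mathcal M_{TT})\mathbf 1$. This proves the bound on the rows of $V_z$.

By construction, $(I-z\mathcal M)V_z$ vanishes on the rows $T$. The last claim follows from the symmetry of $\mathcal M$. ∎

**Proof of Lemma 2.** A family of $2n$ affine functions on $\mathbb R^d$ has at most $\sum_{i\le d}2^i\binom{2n}i\le(4n+1)^d$ sign patterns. This bounds the number of sets $\{j:|v_j|>1\}$ with $v\in\mathcal K$. Let $u=\lceil Cdq^{-1}\log N\rceil$. With probability at least $1-N^{-30}$, the set $O$ meets every such set of size at least $u$.

View the coordinates as linear functionals on $\mathcal K$. Choose disjoint sets $B_1,\dots,B_u$ in turn, each a maximum-volume basis among the functionals not yet chosen. Let $T$ be their union, so that $|T|\le du$. For each $i$, every functional outside $T$ is a combination of $B_i$ with coefficients in $[-1,1]$.

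If $|v_j|\le1$ on $O$, then fewer than $u$ coordinates of $v$ exceed $1$ in modulus. Some $B_i$ avoids all of them, so $|v_j|\le n$ outside $T$. The claim follows by scaling. ∎

**Proof of Lemma 3.** We have $\|Z-Z'\|_F\le2e$, so $Z'$ has rank $r$. Let $U',V'$ be its singular factors, and write $P_U=UU^T$, and similarly for the other factors. Then $\|(I-P_{U'})Z\|_F\le2e$, and hence
$$\|P_U-P_{U'}\|_{\rm op}=\|(I-P_{U'})U\|_{\rm op}\le2\kappa e .$$
The same holds for $V$, which gives the bound on the tangent projectors.

The second bound follows from $\mathcal P_{\mathcal T'^\perp}Z=(I-P_{U'})Z\cdot P_V(I-P_{V'})$. The third follows from the first two and the identity $Z+E-Z'=\mathcal P_{\mathcal T'^\perp}(Z+E)$. ∎
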